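# A Necessary and Sufficient Escape Condition for Almost Global Stability under $C^1$-Small Time-Varying Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-dependent small gain conditions ensure that the origin of an interconnection is locally asymptotically stable and that a compact set absorbs every solution. They leave a compact gap, which has been treated by assuming that a density function exists. This work determines what must happen in the gap for almost global stability to be robust. Consider a $C^1$ vector field, in any dimension, with the two properties above. Suppose that almost every solution in the absorbing set converges to the origin under each small time-varying perturbation that tends to zero in the $C^1$ norm. It is proved that the volume of the states remaining in the gap then decays exponentially, uniformly over all small persistent perturbations. The converse also holds. No assumption is made on the dynamics in the gap. In dimension at most three, an equivalent condition on the unperturbed system alone is obtained. Two applications illustrate the results.

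## 1 Introduction

The small gain theorem [2] gives global asymptotic stability of an interconnection whose composed gain stays below the identity. In [1], this inequality is required only near the origin and near infinity. On the compact gap between these regions, a density in the sense of Rantzer [3] is assumed, and almost every solution is shown to converge. Inputs and several gaps are treated in [5].

To be used in a larger interconnection, such a conclusion has to survive disturbances. This led Angeli [4] to introduce almost input-to-state stability (almost ISS), with a sufficient condition based on densities. Angeli and Praly [6] obtained almost ISS for small inputs for gradient-like systems whose unstable equilibria are isolated and exponentially unstable. Cascades of almost globally stable systems whose chain recurrent points are hyperbolic equilibria are studied in [7]. For unperturbed systems, [8] relates almost global attractivity to strong stability of the Perron–Frobenius semigroup.

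The robustness conditions in [4–7] are sufficient only, and each restricts the dynamics in the gap. In ordinary ISS theory, qualitative robustness properties imply uniform estimates [9]. For almost global stability there is reason to doubt such an implication. The exceptional set changes with the disturbance, and a set can have positive measure without having an interior point.

In this work the implication is proved, for $C^1$ systems in any dimension that have a locally asymptotically stable origin and a compact absorbing set. Perturbations are time-varying and small in the $C^1$ norm, and initial states lie in the absorbing set. The following properties are shown to be equivalent:

- almost every solution converges under each vanishing perturbation;
- almost every solution leaves the gap under each persistent perturbation;
- the gap is left at a uniform exponential rate;
- the exceptional sets have a uniformly positive codimension;
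- Ruelle's entropy inequality is uniformly strict in the gap under periodic perturbations.

In dimension at most three, these properties hold exactly when each chain class in the gap has either a density as in [1] or a dominating bundle whose volume growth exceeds the entropy by a fixed margin.

The main step turns slow escape during a finite time into a perturbation that traps a set of positive measure forever. Its model is Bowen's planar horseshoe of positive measure [12]. Here neither a horseshoe nor a hyperbolic measure is given, and there may be several unstable directions with different rates. Affine horseshoes were obtained from hyperbolic measures in [13]. The covering property used below is that of a blender [14], and obtaining it by random translations follows ideas of [13, 15, 16]. The relation between entropy and escape goes back to [10, 17]. In the low-dimensional theorem, the sufficiency proof adapts the volume estimates of [3, 10, 11], and one step of the necessity proof follows [18, 19].

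Section 2 describes the system and the problem. The results are stated in Section 3, illustrated in Section 4 and proved in Section 5. Section 6 lists what remains open.

**Notation.** Lebesgue measure is $\mu$, and $I=[-1,1]$. For a map $q$, $\|q\|_{C^1}=\max\{\sup|q|,\sup\|Dq\|\}$. The set $\{y:U(y)\le c\}$ is written $\Omega_{\le c}(U)$, and similarly for other inequalities. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $\mathbb R_{\ge0}$ that vanish at zero. A box is a product of compact intervals.

## 2 Background and problem statement

Let $\nu$ be a compactly supported invariant probability measure of a $C^1$ diffeomorphism. Its entropy is denoted by $H(\nu)$. The integral of the sum of its positive Lyapunov exponents, counted with multiplicity, is denoted by $\Lambda^+(\nu)$. Ruelle's inequality [20] states that $H(\nu)\le\Lambda^+(\nu)$. For a flow, both quantities refer to the time-one map.

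**System under consideration.** Let $h\in C^1(\mathbb R^d,\mathbb R^d)$ be the vector field of the interconnection, and let $\varphi_t$ be its flow. The perturbed system is
$$\dot y=h(y)+p(t,y).\tag{1}$$
The class $\mathcal P_\varepsilon$ consists of the maps $p$ that are measurable in $t\ge0$, of class $C^1$ in $y$, and satisfy $\|p(t,\cdot)\|_{C^1}\le\varepsilon$ for all $t$. A perturbation is *regular* if $p$ and $\partial_yp$ are continuous. It is *vanishing* if $\|p(t,\cdot)\|_{C^1}\to0$ as $t\to\infty$. The solution starting from $y$ at time $0$ is $Y_p(t,y)$.

**Problem statement.** Small gain arguments describe (1) near the origin and far from it. The problem is to find a condition on the remaining region that is necessary and sufficient for almost global stability to persist under small perturbations $p$.

## 3 Assumptions and main results

**Assumption 3.1.** There exist proper functions $U_\ell,U_g\in C^1(\mathbb R^d,\mathbb R_{\ge0})$, with $U_\ell$ positive definite, and constants $M_\ell,M_g>0$ such that $\Omega_{\le M_\ell}(U_\ell)\subset\Omega_{<M_g}(U_g)$ and
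$$0<U_\ell(y)\le M_\ell\ \Rightarrow\ \nabla U_\ell(y)\cdot h(y)<0,\qquad U_g(y)\ge M_g\ \Rightarrow\ \nabla U_g(y)\cdot h(y)<0.$$

By the smooth converse Lyapunov theorem [24], this follows from the local stability and the compact global attractor provided by the small gain conditions of [1]. The constant $M_g$ can be taken as large as desired. Define the absorbing set, the gap, and a neighbourhood of the gap by
$$\mathbf K=\Omega_{\le M_g}(U_g),\qquad \mathbf R=\mathbf K\setminus\Omega_{<M_\ell}(U_\ell),\qquad \mathbf O=\Omega_{<M_g+1}(U_g)\setminus\Omega_{\le M_\ell/2}(U_\ell).$$

Strict inequalities on compact sets persist under small perturbations. Hence there are $\varepsilon_0,t_0>0$ and $\gamma\in\mathcal K$ such that, for every $p\in\mathcal P_{\varepsilon_0}$, the following hold.

**(P1)** The sets $\mathbf K$ and $\Omega_{\le M_g+1}(U_g)$ are positively invariant. A solution that meets $\Omega_{\le M_\ell}(U_\ell)$ stays there and satisfies
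$$\limsup_{t\to\infty}|Y_p(t,y)|\le\gamma\Big(\limsup_{t\to\infty}\ \sup_{\mathbf K}|p(t,\cdot)|\Big).\tag{2}$$

**(P2)** A solution that lies in $\mathbf O$ at times $t_1$ and $t_2$ lies in $\mathbf R$ throughout $[t_1+t_0,t_2-t_0]$.

From now on, $0<\varepsilon\le\varepsilon_0$. The states that remain in the gap form the compact sets
$$\mathbf Z_T(p)=\{y:Y_p(t,y)\in\mathbf R\text{ for }0\le t\le T\},\qquad \mathbf Z(p)=\bigcap_{T\ge0}\mathbf Z_T(p).$$
The *escape condition* is the existence of $\varepsilon,c,C>0$ such that
$$\mu(\mathbf Z_T(p))\le Ce^{-cT}\qquad\text{for all }p\in\mathcal P_\varepsilon,\ T\ge0.\tag{E}$$

**Proposition 3.2.** *Under Assumption 3.1, suppose that the escape condition fails. For all $\varepsilon,\delta>0$ there are a ball $\mathbf B$, of radius at most $\varepsilon$ and centred in $\mathbf R$, and a parallelepiped $\mathbf P\subset\mathbf B$ of positive volume with the following property. For every $r>0$ there are $p\in\mathcal P_\varepsilon$, an integer $T\ge1$ and a compact set $\mathbf E\subset\mathbf P$ such that*
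$$\mu(\mathbf E)\ge(1-\delta)\mu(\mathbf P),\qquad Y_p(T,\mathbf E)\subset\mathbf B,\qquad \operatorname{diam}Y_p(T,\mathbf E)\le r.$$

Failure of (E) only says that a fraction $e^{-cT}$ of the states can survive, with $c$ small. The proposition upgrades this to a fraction close to one, which is moreover concentrated as tightly as desired. It is proved in Section 5.2.

**Theorem 3.3.** *Under Assumption 3.1, the following statements are equivalent.*

1. *There is $\varepsilon>0$ such that, for every regular vanishing $p\in\mathcal P_\varepsilon$, $Y_p(t,y)\to0$ for almost every $y\in\mathbf K$.*
2. *There is $\varepsilon>0$ such that $\mu(\mathbf Z(p))=0$ for every $p\in\mathcal P_\varepsilon$.*
3. *The escape condition (E) holds.*
4. *There are $\varepsilon,c>0$ such that $\mathbf Z(p)$ has upper box dimension at most $d-c$ for every $p\in\mathcal P_\varepsilon$.*
5. *There are $\varepsilon,c>0$ such that, for every $p\in\mathcal P_\varepsilon$ with an integer period $n$, every probability measure $\nu$ on $\mathbf Z(p)$ invariant under $Y_p(n,\cdot)$ satisfies $H(\nu)\le\Lambda^+(\nu)-cn$.*

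Item 2 gives the asymptotic gain (2) for almost every state in $\mathbf K$, which is almost ISS for small inputs. Thus robustness to vanishing perturbations already implies robustness to persistent ones, with an exponential bound on the distribution of the time needed to reach the local region. The proof is in Section 5.3.

Two notions are needed for the second result. A *chain class* in $\mathbf R$ is a connected component of the chain recurrent set of $\varphi_t$ restricted to the largest invariant subset of $\mathbf R$. It is compact, invariant, and internally chain transitive for $\varphi_1$ (see [23]).

A *dominated splitting* on a chain class $\mathbf C$ is a continuous invariant splitting $\mathbb R^d=F(y)\oplus E(y)$, with $F\neq0$ and possibly $E=0$, such that for some integer $T\ge1$
$$\|D\varphi_T|_{E(y)}\|\,\|(D\varphi_T|_{F(y)})^{-1}\|\le\tfrac12\qquad\text{for all }y\in\mathbf C.\tag{3}$$
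For an invariant probability measure $\nu$ on $\mathbf C$, let $\Lambda_F(\nu)=\int\log|\det D\varphi_1|_F|\,d\nu$.

**Theorem 3.4.** *Under Assumption 3.1, suppose that every chain class $\mathbf C$ in $\mathbf R$ satisfies one of the following conditions.*

**(A)** *There is a positive $C^1$ function $\rho$ near $\mathbf C$ such that $\operatorname{div}(\rho h)>0$ on $\mathbf C$.*

**(B)** *There are a dominated splitting on $\mathbf C$ and $c>0$ such that $H(\nu)\le\Lambda_F(\nu)-c$ for every invariant probability measure $\nu$ on $\mathbf C$.*

*Then the statements of Theorem 3.3 hold. If $d\le3$, the converse is also true.*

In other words, up to dimension three the density condition of [1], imposed class by class, needs exactly one alternative in order to become necessary. The proof is in Section 5.4.

## 4 Illustration

### 4.1 Cascades

Consider the cascade
$$\dot y=h(y)+P(y,w),\qquad \dot w=-w,\qquad w\in\mathbb R.\tag{4}$$
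Call $P$ an $\varepsilon$-coupling if $P$ and $\partial_yP$ are continuous, $P(\cdot,0)=0$, and $\|P(\cdot,w)\|_{C^1}\le\varepsilon$ for all $w$. It is observed in [7] that almost ISS asks for more than a given cascade needs. When the coupling is unknown, its small-input form is necessary.

**Proposition 4.1.** *Under Assumption 3.1, (E) holds if and only if there is $\varepsilon>0$ such that, for every $\varepsilon$-coupling, the solution of (4) converges to the origin from almost every point of $\mathbf K\times\mathbb R$.*

*Proof.* If (E) holds, apply item 2 of Theorem 3.3 and (2) to $p(t,y)=P(y,we^{-t})$ for each $w$, and use Fubini's theorem.

If (E) fails, then for each $\varepsilon$ there is a regular vanishing $p\in\mathcal P_\varepsilon$ whose nonconvergent states in $\mathbf K$ form a set $\mathbf N$ of positive measure. Put $P(y,w)=p(\max\{0,-\log|w|\},y)$ for $w\ne0$, and $P(y,0)=0$. This is an $\varepsilon$-coupling. For every $w=e^{-t}\in(0,1]$, the nonconvergent states include $Y_p(t,\mathbf N)\times\{w\}$. Each of these slices has positive measure. ∎

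### 4.2 A chaotic gap

Let $h$ be of class $C^2$ and satisfy Assumption 3.1. Suppose that each chain class in $\mathbf R$ is either an equilibrium with an eigenvalue of positive real part, or a hyperbolic basic set that is not an attractor, such as a suspended horseshoe.

Take for $F$ the unstable bundle. Condition (B) is immediate at the equilibria. On the basic sets it is the negativity of the pressure proved in [10]. Hence all statements of Theorem 3.3 hold.

If one periodic orbit in the gap has nonpositive mean divergence, no positive density with $\operatorname{div}(\rho h)>0$ exists on $\mathbf R$. This follows by integrating $\operatorname{div}(\rho h)/\rho=\operatorname{div}h+\frac{d}{dt}\log\rho$ over that orbit. Such a system is covered neither by the density condition of [1] nor by the hypotheses of [6].

## 5 Proofs

### 5.1 Reduction to sequences of maps

By (P1), $h$ may be modified far from $\mathbf O$ so that it has compact support. Then $Dh$ is bounded and uniformly continuous. Let $f=\varphi_1$.

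**Lemma 5.1.** *(a) As $\varepsilon\to0$, the transition maps of (1) over unit time intervals tend to $f$ in $C^1$, uniformly in $p\in\mathcal P_\varepsilon$.*

*(b) Every map $g$ sufficiently $C^1$-close to $f$ is the transition map over $[0,1]$ of a regular perturbation that is zero at $t=0$ and $t=1$. The norm of this perturbation tends to zero with $\|g-f\|_{C^1}$.*

*Proof.* Item (a) follows from Grönwall's inequality, applied to (1) and to its variational equation. For (b), let
$$\Psi_t=\varphi_t+(3t^2-2t^3)(g-f)+(t^3-t^2)(h\circ g-h\circ f).$$
These maps are diffeomorphisms that are $C^1$-close to $\varphi_t$, with $\Psi_0=\mathrm{id}$ and $\Psi_1=g$. The perturbation $p(t,\cdot)=(\partial_t\Psi_t-h\circ\Psi_t)\circ\Psi_t^{-1}$ has the stated properties. ∎

Fix a small $\eta>0$. A *kick* is a $C^1$ diffeomorphism $\psi$ with $\|\psi-\mathrm{id}\|_{C^1}\le C_d\eta$, where $C_d$ depends only on $d$. This norm always refers to the original Euclidean coordinates.

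An *$\eta$-sequence* is a finite sequence of maps $\psi\circ g\circ\psi'$, where $\|g-f\|_{C^1}\le\eta$ and $\psi,\psi'$ are kicks. Below, the number of kicks inserted at any one place is bounded by an absolute constant, so their product is again a kick. By Lemma 5.1, every $\eta$-sequence is realized by a perturbation in $\mathcal P_\varepsilon$ once $\eta$ is small enough in terms of $\varepsilon$.

### 5.2 Proof of Proposition 3.2

The proof uses two lemmas. The first extracts a sink or an affine horseshoe from slow escape. The second arranges that the volume missing from the horseshoe is missing essentially in its fastest direction only.

**Lemma 5.2.** *Suppose that (E) fails. For every small $\eta$ there are an open ball $\mathbf B$ of radius $2\eta$ centred in $\mathbf R$, and an $\eta$-sequence of some length $n$, whose composition $\Phi$ satisfies one of the following.*

*(a) It has an exponentially attracting fixed point in $\mathbf B$.*

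*(b) There are affine coordinates $(x,s)\in\mathbb R^u\times\mathbb R^{d-u}$ in which $I^d\subset\mathbf B$, positive diagonal matrices $A_u=\operatorname{diag}(a,\Gamma)$ and $A_s$, and $N$ disjoint boxes*
$$X_w=b_w+A_u^{-1}I^u\subset\tfrac12I^u .$$
*Near $X_w\times I^{d-u}$, all partial compositions of the sequence are affine, and*
$$\Phi(x,s)=\big(A_u(x-b_w),\,A_ss+b'_w\big),\qquad A_sI^{d-u}+b'_w\subset\tfrac12I^{d-u}.$$
*The number $a$ is strictly larger than every entry of $\Gamma$, and*
$$a\ge e^{5\eta n},\qquad N\ge e^{-3\eta n}a\det\Gamma,\qquad e^{2\eta n}\ge8.\tag{5}$$

*Proof.* **First part (a returning set).** Let $L\ge2$ bound $\|Dg^{\pm1}\|$ for all $g$ with $\|g-f\|_{C^1}\le\eta$. Cover $\mathbf R$ by $J$ balls of radius $\eta$ centred in $\mathbf R$. Fix an integer $b\ge\max\{2,8d\log L/\eta\}$.

Since (E) fails, for arbitrarily large integers $n_0$ there is a perturbation $p$, with unit transition maps $\eta$-close to $f$, such that
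$$\mu(\mathbf Z_{b^Jn_0}(p))\ge e^{-\eta n_0/8}.$$
Each of the corresponding solutions visits one ball at two of the times $t_i=b^in_0$, $0\le i\le J$. A fraction at least $J^{-3}$ of them share the ball and the two times $t_i<t_{i'}$.

Let $S_0$ be the set of their positions at time $t_i$, and put $n=t_{i'}-t_i\ge bt_i/2\ge n_0$. For large $n_0$,
$$\mu(S_0)\ge J^{-3}e^{-\eta n_0/8}L^{-dt_i}\ge e^{-\eta n}.$$
Let $\Phi_t$, $0\le t\le n$, be the transition map from time $t_i$ to time $t_i+t$. Both $S_0$ and $\Phi_n(S_0)$ lie in the chosen ball. Let $\mathbf B$ be the concentric open ball of radius $2\eta$.

**Second part (a constant derivative).** For $y\in S_0$, write $D\Phi_n(y)=O_1\Sigma O_2$ in singular value form. Classify the points according to $O_1$, $O_2$ and $\log\Sigma$, each to accuracy $\eta$. There are $O(n^d)$ classes, with a constant independent of $n$. Let $S_1$ be a class of largest measure, and let $\bar O_1\bar\Sigma\bar O_2$ be one of its matrices. On $S_1$,
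$$O_1\Sigma O_2=(O_1\Sigma\bar\Sigma^{-1}\bar O_1^{-1})\,(\bar O_1\bar\Sigma\bar O_2)\,(\bar O_2^{-1}O_2).$$
Thus $D\Phi_n(y)=P(y)AQ(y)$, where $A$ is fixed and $P(y),Q(y)$ are within $O(\eta)$ of the identity. After an arbitrarily small change of $A$, its eigenvalues are distinct, have moduli different from one, and have arguments in $\pi\mathbb Q$.

Take a fine cubic grid. In each cube that meets $S_1$, choose a point of $S_1$. Using a cut-off supported in that cube, replace every $\Phi_t$, on the concentric cube of half the side, by its first order Taylor polynomial at the chosen point. The resulting maps $\widetilde\Phi_t$ tend to $\Phi_t$ in $C^1$ as the mesh tends to zero. Hence the maps $\widetilde\Phi_{t+1}\circ\widetilde\Phi_t^{-1}$ form an $\eta$-sequence. The half cubes have total volume at least $2^{-d}\mu(S_1)$, and on each the derivative of the composition is a constant matrix $PAQ$.

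A matrix within $O(\eta)$ of the identity is the derivative, on the middle half of any small cube, of a kick supported in that cube. Insert such a kick at the beginning of the sequence, with derivative $Q^{-1}$ in each half cube. Then fill at least half of the final image of each middle part with small disjoint cubes. Insert a kick at the end, with derivative $P^{-1}$ on the middle of each of these cubes.

This gives an $\eta$-sequence with composition $G$, and a finite union $S$ of disjoint compact parallelepipeds, called pieces. Near each piece, all partial compositions are affine and $DG=A$. Moreover $S\cup G(S)\subset\mathbf B$ and, for large $n$,
$$\mu(S)\ge c_d\,\mu(S_1)\ge e^{-2\eta n}.$$

**Third part (a sink or a horseshoe).** Suppose first that the spectral radius of $A$ is at most $e^{5\eta n}$. Close the orbit of one point of $S$ by a final translation. At every step, insert a kick that is a homothety of ratio $e^{-6\eta}$ near the corresponding point of the orbit. The derivative at the fixed point becomes $e^{-6\eta n}A$, so (a) holds.

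Otherwise, choose $q$ such that $A^q$ has positive eigenvalues. Use a real eigenbasis of $A^q$, ordered by decreasing eigenvalues, and the maximum norm. Let $u$ be the unstable dimension. There is $C_0$ bounding all negative powers of $A$ on the unstable space and all positive powers on the stable space.

Place the origin in the interior of $S$. Scale the coordinates so that $I^d\subset S$, the $3C_0$-neighbourhoods of the pieces are disjoint, and the maps remain affine on these neighbourhoods.

Let $m$ be a large multiple of $q$. Consider all sequences $(y_0,\dots,y_m)\in S^{m+1}$ with $y_0,y_m\in\frac14I^d$. The change of variables
$$(y_0,\dots,y_m)\mapsto(y_0,\omega_1,\dots,\omega_m),\qquad\omega_t=y_t-G(y_{t-1}),\tag{6}$$
preserves volume. Each $\omega_t$ lies in a Euclidean ball of radius $4\eta$, whose volume is at most one. By Fubini's theorem, there is one choice of $(\omega_t)$ for which the admissible points $y_0$ have measure at least $\mu(\frac14I^d)^2\mu(S)^{m-1}$.

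Repeat the sequence $m$ times with these translations inserted. The admissible points with a given itinerary through the pieces have measure at most $\mu(\frac14I^d)/\det A_u$, where $A_u$ is the unstable part of $A^m$. Therefore the number $N$ of itineraries that occur satisfies
$$N\ge\mu(\tfrac14I^d)\,\mu(S)^{m-1}\det A_u\ge2e^{-3\eta nm}\det A_u .$$

For each itinerary $w$, choose one admissible orbit $(y_t^w)$. The points of $I^d$ whose image under $y\mapsto y_m^w+A^m(y-y_0^w)$ has unstable part in $I^u$ form a set $X_w\times I^{d-u}$. For large $m$, the two inclusions in (b) hold. On this set, $|A^t(y-y_0^w)|\le2C_0$ for $0\le t\le m$. Its points therefore follow the itinerary $w$ through the neighbourhoods of the pieces. This proves the affine formula, and also that the boxes $X_w$ are disjoint.

Finally, insert a kick that multiplies the first coordinate, near $I^d$, by a number slightly larger than one. The largest eigenvalue becomes simple, and (b) holds with $nm$ in place of $n$. ∎

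In case (a), Proposition 3.2 follows by taking for $\mathbf P$ a small cube around the fixed point and iterating. Assume from now on that (b) holds.

One application of the sequence is called a *period*. Write $x=(\xi,z)\in\mathbb R\times\mathbb R^v$ with $v=u-1$, and let $\beta=\|\Gamma\|<a$. The entries of $A_u$ are at least $2$. If $v=0$, put $\beta=\det\Gamma=1$ and regard $\mathbb R^0$ as a point of measure one. Distances in $x$ use the maximum norm. Constants $C$ may depend on the horseshoe, but not on the index $k$ below.

Fix a small $\sigma>0$. Given vectors $\omega_w\in\sigma I^v$, one kick at the start of a period, equal to a translation near each branch, replaces every $b_w$ by $b_w+(0,\omega_w)$. For small $\sigma$, the shifted boxes lie in $\frac34I^u$ and are at mutual distance at least $\sigma$.

Use shifts $\omega_{t,w}$ during $k$ periods. The points that follow a word $\mathbf w=(w_0,\dots,w_{k-1})$ form the box $(\xi_{\mathbf w},z_{\mathbf w})+A_u^{-k}I^u$, where
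$$(\xi_{\mathbf w},z_{\mathbf w})=\sum_{t<k}A_u^{-t}\big(b_{w_t}+(0,\omega_{t,w_t})\big).$$
The boxes of distinct words are at distance at least $\sigma a^{-k}$. Put
$$r_k=e^{-\sqrt k},\qquad m_k=\lceil a^ke^{-4\eta nk}\rceil .$$

**Lemma 5.3.** *For all large $k$, one can choose shifts for $k$ periods, a cube $W_k\subset I^v$ of side $r_k$, and finitely many boxes $Q\subset W_k$, called columns, with the following properties.*

*(a) The columns are translates of $(1-k^{-2})\Gamma^{-k}[0,r_{k+1}/4]^v$. They are at mutual distance at least $a^{-k}$, and they cover $W_k$ except for a fraction $Ck^{-2}$.*

*(b) To each column $Q$ are attached $m_k$ words $\mathbf w$ with $\Gamma^k(Q-z_{\mathbf w})\subset W_{k+1}$. Their coordinates $\xi_{\mathbf w}$ differ pairwise by at least $4a^{-k}$.*

*Proof.* If $v=0$, order the $N^k$ words by $\xi_{\mathbf w}$ and keep $m_k$ of them, no two consecutive. Assume now that $v\ge1$.

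Choose the shifts independently and uniformly in $\sigma I^v$, and let $\hat\chi$ be their characteristic function. Fix a smooth probability density $\phi$ supported in $\frac14I^v$. Define the probability density
$$\varrho(z)=N^{-k}(\det\Gamma)^k\,r_{k+1}^{-v}\sum_{\mathbf w}\phi\big(\Gamma^k(z-z_{\mathbf w})/r_{k+1}\big).$$
It is supported in $\frac34I^v$. In its Fourier transform, the sum over words factorizes over the periods. Independence gives
$$\mathbb E|\hat\varrho(\zeta)|^2\le|\hat\phi(r_{k+1}\Gamma^{-k}\zeta)|^2\prod_{t<k}\min\big\{1,\ N^{-1}+|\hat\chi(\Gamma^{-t}\zeta)|^2\big\}.$$

Choose a centred cube $Z$ outside which $|\hat\chi|^2\le1/N$. Choose $\alpha\in(0,1]$ with $\beta^{2\alpha}\le2$. By (5), $N\ge8\det\Gamma$.

For $1\le j\le k$, the product is at most $(2/N)^j$ on $\Gamma^jZ\setminus\Gamma^{j-1}Z$. This region contributes to $\mathbb E\int(1+|\zeta|)^{2\alpha}|\hat\varrho|^2d\zeta$ at most
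$$C\big(2\beta^{2\alpha}\det\Gamma/N\big)^j\le C2^{-j}.$$
The cube $Z$ contributes at most $C$. The complement of $\Gamma^kZ$ contributes at most $C2^{-k}r_{k+1}^{-v-2\alpha}$. Hence the shifts can be chosen so that $\|\varrho\|_{H^\alpha}\le C$. Since the support is bounded,
$$\|\varrho(\cdot+z)-\varrho\|_{L^1}\le C|z|^\alpha .$$

Partition $\mathbb R^v$ into cubes $W$ of side $r_k$, and let $\varrho_W$ be the mean of $\varrho$ on $W$. The last estimate gives $\sum_W\int_W|\varrho-\varrho_W|\le Cr_k^\alpha$. The cubes with $\varrho_W\ge2^{-v-1}$ lie in $I^v$ and carry at least half of the mass. One of them, denoted by $W_k$, therefore satisfies
$$\int_{W_k}|\varrho-\varrho_{W_k}|\le Cr_k^\alpha\int_{W_k}\varrho .$$
Thus $\varrho\ge2^{-v-2}$ on a set $W_k^*\subset W_k$ of relative measure at least $1-Cr_k^\alpha$. By (5), for each $z\in W_k^*$ there are at least
$$C^{-1}r_{k+1}^v(N/\det\Gamma)^k\ge2m_k$$
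words with $|\Gamma^k(z-z_{\mathbf w})|\le r_{k+1}/4$.

Once all the cubes $W_k$ are chosen, let $c_{k+1}$ be the centre of $W_{k+1}$. Tile $\mathbb R^v$ by the grid of translates of $\Gamma^{-k}[0,r_{k+1}/4]^v$. Keep the tiles that lie in $W_k$ and meet $W_k^*+\Gamma^{-k}c_{k+1}$. Shrink each about its centre by the factor $1-k^{-2}$. These are the columns.

The uncovered fraction of $W_k$ is at most $C(r_k^\alpha+2^{-k}/r_k+k^{-2})$. The mutual distances are at least $k^{-2}r_{k+1}\beta^{-k}/4\ge a^{-k}$. This proves (a).

Each column has at least $2m_k$ words satisfying the inclusion in (b). Their boxes are disjoint and their $z$-projections contain the column, so their $\xi$-intervals, of length $2a^{-k}$, are disjoint. Keeping every second word proves (b). ∎

The proof of the proposition can now be completed. The $m_k$ intervals above a column fill a fraction about $e^{-4\eta nk}$ of $I$, but they may be very unevenly placed. Long before they are needed, almost all the mass will be squeezed onto *evenly spaced* intervals. These will then be translated slowly to the required positions.

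**First part (cylinders).** Fix a small $\kappa>0$ such that $(x,s)\mapsto(x+(J(x),0),s)$ is a kick whenever $J$ is smooth, bounded by $13\kappa$ and $13\kappa$-Lipschitz.

Index the periods by $t$, and let $T_k=k(k-1)/2$. *Block $k$* consists of the periods $T_k\le t<T_{k+1}$, with the shifts of Lemma 5.3.

Choose an integer $D\ge2$ such that
$$(a/\beta)^{D/2}\ge a.\tag{7}$$
Increase $D$ so that, for all large $k$, there is a nonincreasing sequence $\theta_k(t)$, equal to $1$ for $t\le T_{k-2D}$ and to $0$ for $t\ge T_{k-D}$, with
$$|\theta_k(t+1)-\theta_k(t)|\le\kappa\max\big\{\min\{\theta_k(t),1-\theta_k(t)\},\ a^{-k}\big\}.\tag{8}$$
This is possible because (8) permits a passage from $1$ to $0$ in $O(k\log a/\kappa)$ steps, while at least $Dk/2$ steps are available.

The construction runs through blocks $k_0,\dots,k_1$. Here $k_0$ is large and $k_1>k_0+2D$.

A *slab* of block $k$ is a box $\pi=[\xi_{\mathbf w}-a^{-k},\xi_{\mathbf w}+a^{-k}]\times Q$, where $\mathbf w$ is attached to the column $Q$. Block $k$ maps it onto $I\times Q'$, where $Q'\subset W_{k+1}$ is a cube of side at least $r_{k+1}/5$.

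A slab of block $k+1$ *follows* $\pi$ if its column lies in $Q'$, at distance at least $2a^{-k-1}$ from the boundary. By Lemma 5.3(a), these columns cover $Q'$ except for a fraction $Ck^{-2}$.

If $\pi$ is the $i$-th slab of its column in increasing order of $\xi$, put
$$\Delta(\pi)=-1+\frac{2i-1}{m_k}-\xi_{\mathbf w}.$$
Then $|\Delta(\pi)|\le2$. Translate the slabs by $\theta\Delta(\pi)$ in the $\xi$-direction, with a common $\theta\in[0,1]$. They stay in $I\times Q$, keep their order, and have centres at least $4a^{-k}$ apart. For $\theta=1$ they are evenly spaced.

Let $t$ belong to block $j$, and let $l>j$. A *cylinder of level $l$* at time $t$ is specified by a word of length $T_{j+1}-t$ and by slabs $\pi_{j+1},\dots,\pi_l$, each following the preceding one. It is the box of points that follow this word and lie in $\pi_k$ at time $T_k$, for $j<k\le l$. Its *displaced version* is its translate in the $\xi$-direction by
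$$e_t=\sum_{k=j+1}^{l}a^{-(T_k-t)}\theta_k(t)\Delta(\pi_k).$$
Whatever the values $\theta_k\in[0,1]$, displaced cylinders are nested, and they lie in the box of their initial word.

**Second part (slow translations).** During block $j<k_1$, use the level $l=\min\{j+2D,k_1\}$. On each displaced cylinder at time $t$, define the constant
$$J_t=\sum_{k=j+1}^{l}a^{-(T_k-t)}\big(\theta_k(t+1)-\theta_k(t)\big)\Delta(\pi_k).\tag{9}$$
Translating by $J_t$ in the $\xi$-direction and applying period $t$ maps it onto the corresponding displaced cylinder at time $t+1$.

The function $J_t$ is $12\kappa$-Lipschitz on the union of these boxes. To see this, take two of them and consider the first place where their data differ.

*Case 1. The initial words differ.* The distance is at least $\sigma a^{-j}$. Only indices $k>j+D$ contribute to (9), so $|J_t|\le4\kappa a^{-Dj}$. The claim follows for large $j$.

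In the remaining cases, the first difference is at a slab of block $k$. Put $\tau=T_k-t$. The terms of (9) with index below $k$ agree. Those with index above $k$ differ by at most $8\kappa a^{-\tau-k}$ in total.

*Case 2. The two slabs have the same column.* Let $G_0$ and $G_1$ be the distances between their centres for $\theta=0$ and $\theta=1$. At time $t$ this distance is
$$G=(1-\theta_k(t))G_0+\theta_k(t)G_1\ge4a^{-k}.$$
The displaced cylinders are therefore at distance at least $a^{-\tau}G/2$. By (8), the terms of index $k$ differ by
$$a^{-\tau}|\theta_k(t+1)-\theta_k(t)|\,|G_1-G_0|\le\kappa a^{-\tau}G.$$
The total difference is at most $3\kappa a^{-\tau}G$.

*Case 3. The columns differ.* The distance is at least $\beta^{-\tau}a^{-k}$. The terms of index $k$ differ by at most $4\kappa a^{-\tau}$. They vanish unless $t<T_{k-D}$. In that case $\tau\ge Dk/2$, and (7) gives $a^{-\tau}\le\beta^{-\tau}a^{-k}$. The total difference is at most $12\kappa\beta^{-\tau}a^{-k}$.

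Extend $J_t$ by the same constants to small neighbourhoods of the finitely many boxes. Lipschitz extension, truncation and mollification then give a smooth function, bounded by $13\kappa$ and $13\kappa$-Lipschitz, which keeps these constant values near the boxes. Insert the corresponding kick at the start of period $t$.

**Third part (squeezing).** Let $j\ge k_0$ and suppose that $k:=j+2D+1\le k_1$. Let $P$ be a displaced cylinder of level $k-1$ at a period $t$ of block $j$. Put $\tau=T_k-t$. Then $\tau\ge Dk$, so by (7)
$$(\beta/a)^\tau\le a^{-2k}.\tag{10}$$

The map $A_u^\tau$, followed by a translation, identifies $P$ with $I\times Q'$, the image of its last slab. Denote these normalized coordinates by $(\hat\xi,\hat z)$. The maps constructed so far leave them unchanged throughout block $j$. At the end of that block $\theta_k=1$. The displaced cylinders of level $k$ inside the image of $P$ are then
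$$[\xi_i-a^{-k},\xi_i+a^{-k}]\times Q,\qquad \xi_i=-1+\frac{2i-1}{m_k},\quad 1\le i\le m_k,\tag{11}$$
where $Q$ ranges over the columns of the following slabs.

Choose numbers
$$1-k^{-2}=\lambda_0>\lambda_1>\dots>\lambda_{nj}=m_ka^{-k}$$
such that $\log(\lambda/(1-\lambda))$ decreases in equal steps. For $k=k_1$ only, take instead $\lambda_{nj}=r_km_ka^{-k}$, and multiply the widths in (11) by $r_k$. The total decrease is at most
$$2\log k+4\eta nk+\sqrt k\le5\eta nj.$$
Hence $\lambda_\iota-\lambda_{\iota+1}\le6\eta\min\{\lambda_\iota,1-\lambda_\iota\}$ for $0\le\iota<nj$.

It follows that there is a smooth function $q_\iota$ on $I$, zero near $\pm1$, with $|q_\iota|\le1$ and $|q_\iota'|\le10\eta$, having this property. For every $i$, the map $\mathrm{id}+q_\iota$ sends the interval of centre $\xi_i$ and radius $\lambda_\iota/m_k$ affinely onto the concentric interval of radius $\lambda_{\iota+1}/m_k$.

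Block $j$ consists of $nj$ maps. Just before the map numbered $\iota$, consider the image of $P\times I^{d-u}$ under the part of the current period already applied, without the kicks now being defined. On this parallelepiped, $\hat\xi$, $\hat z$ and the stable coordinate $s$ at the start of the period are affine functions of $y\in\mathbb R^d$. Only finitely many linear parts occur among the partial compositions of a period. In the original Euclidean norm, therefore,
$$|\nabla\hat\xi|\ge a^\tau/C,\qquad\|D\hat z\|\le C\beta^\tau,\qquad\|Ds\|\le C.$$

Let $\chi$ be a smooth cut-off with values in $[0,1]$, supported in the interior of $Q'\times I^{d-u}$, with derivatives bounded by $Ca^k$. Require $\chi=1$ when $s\in\frac34I^{d-u}$ and $\hat z\in Q'$ is at distance at least $a^{-k}$ from the boundary. Insert the map
$$y\mapsto y+q_\iota(\hat\xi)\,\chi(\hat z,s)\,V,\qquad V=\nabla\hat\xi/|\nabla\hat\xi|^2.\tag{12}$$

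The matrix $V\nabla\hat\xi^{\top}$ is an orthogonal projection, so its norm is one regardless of the conditioning of the horseshoe. By (10), the derivative of (12) differs from the identity by at most
$$10\eta+Ca^k(\beta/a)^\tau\le10\eta+Ca^{-k}.$$
The displacement is at most $Ca^{-\tau}$. The supports belonging to different cylinders are disjoint. For large $k_0$, all these maps together form one kick, which preserves each of the parallelepipeds.

Where $\chi=1$, the kick changes $\hat\xi$ by $q_\iota(\hat\xi)$. It changes $(\hat z,s)$ by $q_\iota(\hat\xi)$ times a constant vector of norm at most $Ca^{-2k}$. Over the whole block, $\hat z$ moves by at most $Cnja^{-2k}<a^{-k}$. The stable coordinate returns to $\frac12I^{d-u}$ after each period, and it stays in $\frac34I^{d-u}$ under the kicks of that period.

Consequently, pull a box (11) back through these formulas. One obtains a parallelepiped in $I\times Q'$ along whose orbits $\chi=1$, provided the initial stable coordinate lies in $\frac12I^{d-u}$. Block $j$ maps it affinely onto the box (11), independently of that stable coordinate. Each step is a contraction in $\hat\xi$ combined with a shear, so its volume is $2\lambda_0\mu(Q)/m_k$.

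These parallelepipeds are disjoint. Summing over $i$ and $Q$ shows that they cover $I\times Q'$ except for a fraction $Ck^{-2}$.

**Fourth part (conclusion).** Choose a displaced cylinder $P$ of level $k_0+2D$ at time $T_{k_0}$, and let $\mathbf P=P\times\frac12I^{d-u}$. This set does not depend on $k_1$.

Affine maps preserve ratios of volumes. By induction on the blocks, the points captured at every squeezing stage form a compact set $\mathbf E\subset\mathbf P$ with
$$\frac{\mu(\mathbf E)}{\mu(\mathbf P)}\ge\prod_{k>k_0}(1-Ck^{-2})\ge1-\delta,$$
provided that $k_0$ is large.

After the last squeezing stage, the translations of the second part bring these points into the slabs of block $k_1$, thinned by the factor $r_{k_1}$. At the end of that block, their unstable coordinates lie in $r_{k_1}I\times W_{k_1+1}$, a set of diameter at most $2r_{k_1}$.

Translate in the unstable direction so that this set contains the fixed point of $x\mapsto A_u(x-b_1)$. This is a kick, because $I^d\subset\mathbf B$. Then apply $i$ unmodified periods. The stable diameter becomes at most $2^{-i}$. If $k_1$ is large in terms of $i$, the points stay in the first branch, and the unstable diameter is at most $2a^ir_{k_1}$.

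Choosing first $i$ and then $k_1$ makes the final diameter at most $r$. The final set lies in $\mathbf B$, and the maps used form an $\eta$-sequence. Lemma 5.1 completes the proof. ∎

### 5.3 Proof of Theorem 3.3

The variational principle [21, Chapter 9] is recalled first. Let $G$ be a continuous map of a compact metric space and $\psi$ a continuous function. Consider sums
$$\sum_{y\in\mathcal X}\exp\sum_{t<m}\psi(G^ty),$$
either maximized over $(m,r)$-separated sets $\mathcal X$ or minimized over $(m,r)$-spanning sets. As $r\searrow0$, their upper exponential growth rates in $m$ increase to the pressure $\sup_\nu\big(H(\nu)+\int\psi\,d\nu\big)$.

**First part ($3\Rightarrow4\Rightarrow2\Rightarrow1$).** Assume (E). The class $\mathcal P_\varepsilon$ is invariant under time shifts, and Jacobians are uniformly bounded above and below over time $t_0$. Thus (P2) gives
$$\mu\{y\in\mathbf O:Y_p(T,y)\in\mathbf O\}\le C'e^{-cT}\qquad\text{for all }p\in\mathcal P_\varepsilon,\ T\ge0.\tag{13}$$
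Let $L_0$ be a common Lipschitz constant of the fields $h+p(t,\cdot)$. Let $\varrho_0$ be the distance from $\mathbf R$ to the complement of $\mathbf O$. The open $\varrho_0e^{-L_0T}$-neighbourhood of $\mathbf Z(p)$ lies in the set in (13). Its measure bound gives upper box dimension at most $d-c/L_0$.

Item 4 implies item 2 at once, and item 2 implies item 1 by (P1).

**Second part ($1\Rightarrow3$).** Suppose that (E) fails. Apply Proposition 3.2 with $\varepsilon_i\to0$ and $\delta_i=2^{-d-i-1}$, obtaining balls $\mathbf B_i$ and parallelepipeds $\mathbf P_i$. Pass to a subsequence along which the centres of the balls converge.

Let $\frac12\mathbf P_{i+1}$ be the concentric parallelepiped of half the size. Choose $r_i$ so that its $r_i$-neighbourhood lies in $\mathbf P_{i+1}$. The proposition then supplies a perturbation, a time and a set $\mathbf E_i$, whose final image has diameter at most $r_i$.

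Translate this image so that one of its points is uniformly distributed in $\frac12\mathbf P_{i+1}$. Each of its points then misses $\mathbf E_{i+1}$ with probability at most $2^d\delta_{i+1}$. By Fubini's theorem, for any finite measure on the image, some translation sends all but a fraction $2^d\delta_{i+1}$ of that measure into $\mathbf E_{i+1}$.

Start with Lebesgue measure on the first set $\mathbf E_i$. Concatenate the sequences of unit transition maps, choosing each translation for the measure that has survived so far. Since $\sum2^d\delta_i\le\frac12$, a set of positive measure survives every stage.

The translations tend to zero, because the balls shrink to a common point. Hence the maps tend to $f$ in $C^1$. By Lemma 5.1, they come from a regular vanishing perturbation. It belongs to any prescribed $\mathcal P_\varepsilon$ if the construction starts at a large index.

The surviving solutions start in $\mathbf O$ and return to $\mathbf O$ at arbitrarily large times. By (P2), they remain in $\mathbf R$ after time $t_0$. Shifting time by $t_0$ contradicts item 1.

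**Third part ($5\Rightarrow3$).** Suppose again that (E) fails, and repeat the sequence of Lemma 5.2 periodically.

In case (a), the fixed point carries a measure with $H=\Lambda^+=0$. In case (b), the horseshoe is a full shift on $N$ symbols. Its uniform Bernoulli measure satisfies
$$H=\log N\ge\log\det A_u-3\eta n=\Lambda^+-3\eta n.$$
By (P2), these measures are supported in $\mathbf Z(p)$. Since $\eta$ is arbitrarily small, item 5 fails.

**Fourth part ($3\Rightarrow5$).** Assume (13). By Lemma 5.1, there is $\varepsilon'$ such that the unit transition maps of any $p\in\mathcal P_{\varepsilon'}$, composed with translations of length at most $\varepsilon'$, are realized in $\mathcal P_\varepsilon$.

Let such a $p$ have period $n$, and let $\nu$ be as in item 5. Fix $i\ge1$ and put $G=Y_p(in,\cdot)$. Let $J(y)$ be the product of the singular values of $DG(y)$ that exceed one. Set $\Pi=iH(\nu)-\int\log J\,d\nu$.

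By the variational principle, there is $r_0>0$ such that, for infinitely many $m$, some $(m,r_0)$-separated set $\mathcal X\subset\operatorname{supp}\nu$ satisfies
$$\sum_{y\in\mathcal X}\prod_{t<m}J(G^ty)^{-1}\ge e^{m(\Pi-1)}.$$

Fix a small $r<r_0/2$, and let $V_r$ be the volume of a ball of radius $r$. The set
$$\mathcal E(y)=\{e:|e|\le r,\ |DG(y)e|\le r\}$$
has volume at least $V_r/J(y)$. For $y\in\mathcal X$, consider the sequences $(y_t)_{t<m}$ with $y_t\in G^ty+\mathcal E(G^ty)$. Distinct points of $\mathcal X$ give disjoint sets of sequences. For small $r$, all their terms lie in $\mathbf O$, and $|y_t-G(y_{t-1})|\le3r\le\varepsilon'$.

Use the change of variables (6). For some choice of translations, the admissible initial states have measure at least $V_r3^{-dm}e^{m(\Pi-1)}$. Comparison with (13) at time $(m-1)in$ gives
$$\Pi\le1+d\log3-cin.$$
Divide by $i$ and let $i\to\infty$. Since $i^{-1}\int\log J\,d\nu\to\Lambda^+(\nu)$, item 5 follows. ∎

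### 5.4 Proof of Theorem 3.4

Two published results are used.

- By [22], the $\omega$-limit set of a bounded solution of (1), with $p$ regular and vanishing, is connected, invariant and internally chain recurrent for $\varphi_t$.
- By [19], given a dimension, a bound and $\eta>0$, there are integers $T,n_0$ with the following property. Consider a periodic sequence of linear maps of period at least $n_0$ which, together with their inverses, obey the bound. Either it has a nontrivial invariant splitting satisfying (3) for products of length $T$, or an $\eta$-perturbation of its terms has a period product whose eigenvalues all have the same modulus.

The elementary properties of dominated splittings used below can be found in [25, Appendix B].

**First part (sufficiency).** Item 1 of Theorem 3.3 will be verified. Let $p$ be regular and vanishing. By [22], every solution that remains in $\mathbf R$ approaches one chain class.

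It suffices to find, for each class $\mathbf C$, a neighbourhood in which only a null set of solutions can eventually remain. Indeed, these neighbourhoods may be taken to be finite unions of rational balls, so only countably many occur. Transition maps preserve null sets, so the initial time may be taken as large as needed.

*Case (A).* On a small neighbourhood of $\mathbf C$ and for large $t$, one has $\operatorname{div}(\rho(h+p))\ge c\rho$ with $c>0$. By Liouville's formula, the $\rho$-weighted volume of a set whose solutions remain there grows at least like $e^{ct}$. This volume is bounded, so the set is null.

*Case (B).* Let $G=\varphi_T$ with $T$ as in (3), and let $\psi=\log|\det DG|_F|$. The pressure of $-\psi$ on $\mathbf C$ is at most $-c$. Fix a small $r$. There are $m$ and an $(m,r)$-spanning set $\mathcal X\subset\mathbf C$ with
$$\sum_{x\in\mathcal X}\exp\Big(-\sum_{t<m}\psi(G^tx)\Big)\le e^{-cm/2}.\tag{14}$$

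Sample the perturbed solutions at multiples of $T$. At large times, an orbit that stays sufficiently near $\mathbf C$ is $2r$-close, on each successive group of $m$ samples, to the orbit of a point of $\mathcal X$. Fix a choice of $q$ such points, and let $(x_t)_{t<qm}$ be the concatenation of their orbits. Let $\mathbf W$ be the set of initial states whose samples satisfy $|y_t-x_t|\le2r$ for $t<qm$.

The difference of two orbits from $\mathbf W$ evolves by an averaged derivative. In the splittings at $x_t$ and $x_{t+1}$, that matrix is arbitrarily close to the block diagonal matrix of $DG(x_t)$, when $r$ is small and the initial time is large. By (3), the cone $|e^E|\le|e^F|$ is preserved.

Restrict $\mathbf W$ to an affine plane parallel to $F(x_0)$. The $F$-component of $y_t-x_t$ then determines the orbit. The map between successive $F$-components is the $F$-block plus a map with arbitrarily small Lipschitz constant. It therefore multiplies $\dim F$-dimensional measure by at least $e^{\psi(x_t)-c/4}$. The last components lie in a bounded set, so Fubini's theorem gives
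$$\mu(\mathbf W)\le C\exp\Big(cqm/4-\sum_{t<qm}\psi(x_t)\Big).$$
By (14), the sum over all choices is at most $Ce^{-cqm/4}$. Letting $q\to\infty$ proves the claim.

**Second part (volume growth on the smallest dominating bundle).** Assume that the statements of Theorem 3.3 hold. On a chain class $\mathbf C$, choose a dominated splitting with $\dim F$ minimal. It will be shown that
$$\inf_\nu\Lambda_F(\nu)>0.\tag{15}$$
Otherwise, by compactness and ergodic decomposition, some ergodic $\nu$ has $\Lambda_F(\nu)\le0$.

Fix $\eta>0$. For every $\delta>0$, chain transitivity provides a periodic $\delta$-pseudo-orbit $(x_t)$ of $f$ in $\mathbf C$ that is $\delta$-dense. Insert a long segment of a $\nu$-typical orbit. The period $n$ is then as large as desired, and the average of $\log|\det Df|_F|$ is at most $\delta$.

Modify $Df(x_t)$ by $o(1)$, as $\delta\to0$, to obtain linear maps $A_t$ carrying the splitting at $x_t$ to that at $x_{t+1}$. Apply [19] to their restrictions to $F$.

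If the first alternative held along a sequence $\delta\to0$, the splittings would have a subsequential limit along every orbit of $\mathbf C$, with fixed dimensions and fixed $T$. By uniqueness of dominated splittings, this would give a nontrivial dominated splitting of $F$ on $\mathbf C$. That contradicts the minimality of $F$.

Thus, for small $\delta$, an $O(\eta)$-perturbation makes all eigenvalues of the period product on $F$ equal in modulus. Its determinant bounds this modulus by $e^{C\eta n}$, with $C$ independent of $\eta$. By domination, the same bound holds on $E$. Multiply each map by $e^{-2C\eta}$ and call the result $\widetilde A_t$.

With a fixed cut-off $\chi$ equal to one near zero, put
$$g_t(y)=f(y)+\chi(y-x_t)\big[x_{t+1}-f(x_t)+(\widetilde A_t-Df(x_t))(y-x_t)\big].$$
These maps are $O(\eta)$-close to $f$, and $(x_t)$ is an exponentially attracting periodic orbit in $\mathbf C$. By Lemma 5.1 and (P2), this contradicts item 5 of Theorem 3.3. Hence (15) holds.

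**Third part (necessity for $d\le3$).** Suppose first that $F=\mathbb R^d$. By (15), $\operatorname{div}h$ has positive integral for every invariant measure on $\mathbf C$. Its averages over some time $T$ are therefore uniformly positive on $\mathbf C$. Approximate $\operatorname{div}h$ uniformly by a smooth function $b$, and set
$$\log\rho(y)=\frac1T\int_0^T\!\!\int_0^t b(\varphi_sy)\,ds\,dt.$$
For a sufficiently close approximation,
$$\frac{\operatorname{div}(\rho h)}{\rho}=\operatorname{div}h-b+\frac1T\int_0^Tb\circ\varphi_t\,dt>0\qquad\text{on }\mathbf C.$$
Thus (A) holds.

Suppose now that $F\ne\mathbb R^d$, and let $\nu$ be ergodic. If $H(\nu)=0$, (15) gives the inequality in (B).

If $H(\nu)>0$, Ruelle's inequality for the flow and for its reverse gives a positive and a negative Lyapunov exponent. The flow direction gives a zero exponent. Hence $d=3$, and these are all the exponents. The bundle $F$ carries the largest one or the two largest ones, so $\Lambda_F(\nu)=\Lambda^+(\nu)$. Item 5 of Theorem 3.3, with $p=0$, gives $H(\nu)\le\Lambda_F(\nu)-c$.

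The constants do not depend on $\nu$. Ergodic decomposition now proves (B). ∎

## 6 Conclusion

For a $C^1$ system with a locally asymptotically stable origin and a compact absorbing set, almost global stability on that set survives all small vanishing $C^1$ perturbations exactly when the gap is left at a uniform exponential rate under all small persistent ones. This holds in every dimension and for arbitrary dynamics in the gap. Up to dimension three, the property is decided by the unperturbed system through conditions (A) and (B).

The necessity results use perturbations that may act in every direction and depend on time. They make no claim for a single prescribed input channel or for time-invariant perturbations, and the escape rate is not computed. For $d\ge4$, Theorem 3.3 is a complete characterization, but an equivalent condition involving only the unperturbed vector field has not been obtained here.
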